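# Softmin Geometric Optics Approximation Sampling: The Sharp $W_2$ Rate for Smooth Positive Targets on a Ball

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Far-field geometric optics approximation sampling (GOAS) builds a reflector from $K$ paraboloids and smooths it by a softmin with parameter $\lambda$. Its known Wasserstein estimate is never smaller than the quantization error, of order $K^{-1/n}$. We determine how far this estimate can be improved in $W_2$. We take $n\ge2$, a smooth positive source density on the hemisphere, and a smooth positive target density on a centred stereographic ball of radius less than one. We assume that $\lambda\log K$ is small relative to the size of the reflector. If the axes of the paraboloids lie in the target domain, the error is at least of order $K^{-3/(2n)}(\log K)^{3/4}$, whatever the axes, the focal parameters and $\lambda$. The GOAS algorithm attains this order with lattice nodes, accurately matched cell masses and a suitable $\lambda$ of order $K^{-2/n}\log K$. If the axes may leave the target domain by an arbitrarily small fixed distance, every algebraic rate becomes attainable.

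## 1 Introduction

A transport sampler is useful to the extent that a map with few parameters can reproduce the target. Semi-discrete constructions are attractive because they need only the masses of finitely many target points. Their output is supported on those points, however. For a bounded density on $\mathbb R^n$, the Wasserstein error of any measure with $K$ atoms is at least of order $K^{-1/n}$ [9].

Sun and Zheng [20] proposed a sampler of this kind based on the far-field reflector problem, which is an optimal transport problem with logarithmic cost [22]. They discretize the target, construct a reflector from $K$ supporting paraboloids as in [4], and may replace the minimum of the radial functions by a softmin. Their error estimate adds a construction term and a smoothing term to the discretization error $\delta_K$. It is therefore never better than $\delta_K\gtrsim K^{-1/n}$. The smoothed map is not confined to $K$ values, so smoothing might in fact reduce the error. We ask by how much.

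The closest earlier results do not answer this question. Convergence rates for unsmoothed semi-discrete maps appear in [3, 13], and in [8] for a class of costs that includes the reflector cost. These maps remain subject to the quantization bound. Entropic schemes for the reflector problem are studied in [1, 2], and the bias of an entropic map for a fixed atomic target is estimated in [19]. Log-sum-exp functions are known to approximate convex functions uniformly [5]. We know of no previous determination of the best Wasserstein rate of such smoothed maps in terms of $K$. Moreover, the softmin of [20] acts on the radial function and not on its logarithm, so one cannot assume that its reflection map is optimal.

Several of our tools have antecedents. Lemma 2.3 adapts to almost convex reflectors the stability of Brenier maps near a smooth, strongly convex potential [16]. The rank argument in Section 3.3 is a version of the method of Ma, Wu and Yang for Gaussian mixtures [15]. The cancellation in Section 4.2 is analogous to superconvergence on uniform finite element meshes [18], and the lattice sums in Section 4.3 are familiar from [17]. The successive corrections in Section 5 follow an idea used for Kähler metrics [7] and for Gaussian mixtures [12].

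We prove three results. All concern $n\ge2$, a smooth positive source density on the closed hemisphere, and a smooth positive target density on $\Omega=\{|z|\le R\}$, $R<1$. Reflectors are normalized to have radius one at the pole before smoothing.

- **A lower bound for every such target.** Suppose that the axes lie in $\Omega$ and that $\lambda\log K$ is below a small constant. Then, for large $K$, the $W_2$ error is at least $cK^{-3/(2n)}(\log K)^{3/4}$ (Theorem 3.4). A boundary layer costs $\lambda^{3/4}$, while smoothing out the atoms in the interior requires $\lambda\gtrsim K^{-2/n}\log K$.

- **Attainment by the original algorithm.** Take lattice nodes and the density-based weights of [20], and let the true cell masses meet the stopping criterion of [20] with tolerance $K^{-2}$. A suitable $\lambda$ then gives an error of exactly this order, including the logarithm (Theorem 4.2 and Corollary 4.3).

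- **The role of the constraint on the axes.** With axes in any fixed neighbourhood of $\Omega$, there are softmin reflectors with error $O(K^{-s})$ for every $s$ (Theorem 5.1).

Section 2 describes the reflectors and compares the error of the measure with that of the map. Sections 3, 4 and 5 prove the three results, and Section 6 discusses their scope. Two elementary inequalities are proved in the appendix.

## 2 Softmin reflector-induced transport

### 2.1 The exact reflector

Let $n\ge2$, let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, and let $\Omega=\{|z|\le R\}$ with $0<R<1$. We parametrize incident and reflected directions by
$$
X(x)=\frac{(2x,\,1-|x|^2)}{1+|x|^2},\qquad Y(z)=\frac{(2z,\,|z|^2-1)}{1+|z|^2}.
$$
Thus $X(\mathbb B)$ is the upper hemisphere and $Y$ is the inverse of the stereographic projection used in [20]. The condition $R<1$ places the output directions in the lower hemisphere.

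**Standing assumption.** The source $\mu_I$ and the target $\mu_t=\pi\,dz$ are probability measures with strictly positive $C^\infty$ densities on the closed balls $\mathbb B$ and $\Omega$.

This includes the uniform source on the hemisphere. Unless indicated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $n,R,\mu_I,\mu_t$.

The transport cost is
$$
\phi(x,z):=-\log\bigl(1-X(x)\cdot Y(z)\bigr)=\log\frac{(1+|x|^2)(1+|z|^2)}{2N(x,z)},
$$
where $N(x,z)=1-2x\cdot z+|x|^2|z|^2\ge(1-|x||z|)^2$. With $b=(z-|z|^2x)/N(x,z)$, direct computation gives
$$
\nabla_x\phi=\frac{2x}{1+|x|^2}+2b,\qquad 
\frac{N(x',z)}{N(x,z)}=1-2(x'-x)\cdot b+|x'-x|^2|b|^2, \tag{2.1}
$$
and $b/|b|^2=z/|z|^2-x$. Two properties follow.

**(P1)** The map $z\mapsto\nabla_x\phi(x,z)$ is a Möbius transformation. It is bi-Lipschitz on a fixed neighbourhood of $\Omega$, uniformly in $x\in\mathbb B$, and sends $\Omega$ onto a ball $\mathcal B_x$. Likewise $x\mapsto\nabla_z\phi(x,z)$ is a diffeomorphism from $\mathbb B$ onto a ball.

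**(P2)** For fixed $x,x'$, the quantity $e^{\phi(x,z)-\phi(x',z)}$ is a convex function of $\nabla_x\phi(x,z)$.

The paraboloid with axis $Y(z)$ and focal parameter $d$ has radial function $de^{\phi(\cdot,z)}$. A surface reflects a ray in the same direction as the confocal paraboloid tangent to it. Hence the sampling map $F_\rho$ of a radial function $\rho$ is determined by
$$
\nabla\log\rho(x)=\nabla_x\phi\bigl(x,F_\rho(x)\bigr). \tag{2.2}
$$

**Proposition 2.1 (Exact reflector).** *There are $u\in C^\infty(\mathbb B)$ and $u^*\in C^\infty(\Omega)$ such that $F:=F_{e^u}$ is a diffeomorphism from $\mathbb B$ onto $\Omega$, $F_\sharp\mu_I=\mu_t$, and*
$$
D(x,z):=\phi(x,z)-u(x)-u^*(z)\asymp|z-F(x)|^2\quad\text{on }\mathbb B\times\Omega. \tag{2.3}
$$
*On the graph of $F$, $\nabla D=0$ and the matrices $\nabla_x^2D$, $\nabla_z^2D$ are positive definite.*

*Proof.* We use the theorem of Trudinger and Wang [21]. It applies to a smooth, twisted, nondegenerate cost satisfying the weak Ma–Trudinger–Wang condition, on two smooth domains that are uniformly convex relative to each other with respect to the cost. For smooth positive densities, it gives Kantorovich potentials that are smooth up to the boundary, and the optimal map is a diffeomorphism of the closures. The reflector cost satisfies the curvature condition [14], and (P1) gives the other hypotheses.

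Thus $D\ge0$, and $D$ and $\nabla D$ vanish on the graph. Differentiating $\nabla D(x,F(x))=0$ shows that the two nonnegative Hessians are invertible. It remains to prove that $D$ has no other zeros.

If $D(x,z)=0$ with $z$ interior, then $\nabla_z\phi(x,z)=\nabla u^*(z)$, so $z=F(x)$ by (P1). In general,
$$
e^{D(x,z)}=\max_{x'\in\mathbb B}e^{u(x')-u(x)+\phi(x,z)-\phi(x',z)}
$$
is a convex function on $\mathcal B_x$ by (P2). Two distinct zeros of $D(x,\cdot)$ would therefore give a segment of interior zeros, which is impossible. ∎

### 2.2 Softmin reflectors

Let $K\ge3$. Given at most $K$ nodes $z_i$, focal parameters $d_i>0$ and $\lambda>0$, put
$$
\Phi_i=d_ie^{\phi(\cdot,z_i)},\qquad \tilde\rho=\min_i\Phi_i,\qquad 
\rho_\lambda=-\lambda\log\sum_ie^{-\Phi_i/\lambda},
$$
as in [20]. We write $u_\lambda=\log\rho_\lambda$, $F_\lambda=F_{\rho_\lambda}$ and $\mu_\lambda=(F_\lambda)_\sharp\mu_I$. The measure $\mu_\lambda$ is the smooth GOAS measure. Multiplying $\lambda$ and all $d_i$ by a common factor does not change it, so we normalize $\tilde\rho(0)=1$.

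**Definition 2.2.** A normalized softmin reflector is *admissible of size $K$* if it has at most $K$ nodes, all in $\Omega$, and
$$
\varepsilon:=\lambda\log K\le\varepsilon_0 .
$$
Here $\varepsilon_0>0$ is a sufficiently small constant, which we decrease finitely many times below.

For an admissible reflector, $\log\tilde\rho$ is uniformly Lipschitz and $0\le\tilde\rho-\rho_\lambda\le\varepsilon$. Hence $\rho_\lambda\asymp1$. The weights $\omega_i=e^{-(\Phi_i-\rho_\lambda)/\lambda}$ sum to one, and
$$
\sum_i\omega_i(\Phi_i-\rho_\lambda)=-\lambda\sum_i\omega_i\log\omega_i\le\varepsilon. \tag{2.4}
$$
Differentiation gives
$$
\nabla u_\lambda=\sum_i\omega_i\frac{\Phi_i}{\rho_\lambda}\nabla_x\phi(\cdot,z_i)=\sum_i\omega_i\nabla_x\phi(\cdot,z_i)+O(\varepsilon), \tag{2.5}
$$
$$
\nabla^2\rho_\lambda=\sum_i\omega_i\nabla^2\Phi_i-\lambda^{-1}\operatorname{Cov}_\omega(\nabla\Phi_i)\le C\,\mathrm{Id}. \tag{2.6}
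$$
In particular, $F_\lambda$ takes values within $C\varepsilon$ of $\Omega$. The function $v:=u_\lambda-u$ satisfies $\nabla^2v\le C\,\mathrm{Id}$ and $|\nabla v|\asymp|F_\lambda-F|$.

### 2.3 Error of the measure and error of the map

The next lemma shows that an admissible reflector can reproduce the target only by reproducing the exact map.

**Lemma 2.3.** *For every admissible reflector,*
$$
W_2(\mu_\lambda,\mu_t)\le\|F_\lambda-F\|_{L^2(\mu_I)}\le CW_2(\mu_\lambda,\mu_t).
$$

*Proof.* The first inequality follows from the coupling $(F_\lambda,F)_\sharp\mu_I$. For the second, fix an interior point $x$ and let $z=F_\lambda(x)$. We claim that
$$
u_\lambda(x')-u_\lambda(x)\le\phi(x',z)-\phi(x,z)+C\varepsilon|x'-x|^2,\qquad x'\in\mathbb B. \tag{2.7}
$$

Write $\omega_i=\omega_i(x)$ and define functions of $x'$ by
$$
r_i=\frac{\Phi_i(x')}{\Phi_i(x)},\qquad Z=\sum_i\frac{\omega_i}{r_i},\qquad \beta_i=\frac1{r_iZ}.
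$$
They are uniformly smooth, bounded away from zero, and equal to one at $x'=x$. By Jensen's inequality, $\rho_\lambda(x')\le\sum_it_i(\Phi_i(x')+\lambda\log t_i)$ for every probability vector $t$. Take $t_i=\omega_i\beta_i$ and use $\Phi_i(x)=\rho_\lambda(x)-\lambda\log\omega_i$. This yields
$$
\rho_\lambda(x')\le\frac{\rho_\lambda(x)}Z+\lambda\sum_i\omega_i\bigl[(\beta_i-Z^{-1})\log\omega_i+\beta_i\log\beta_i\bigr].
$$
By (2.4), it follows that $u_\lambda(x')-u_\lambda(x)\le-\log Z+E_1(x')$, where $E_1(x)=0$ and $\|E_1\|_{C^2}\le C\varepsilon$.

Define $\bar z\in\Omega$ by $\nabla_x\phi(x,\bar z)=\sum_i\omega_i\nabla_x\phi(x,z_i)$. Property (P2) gives $-\log Z\le\phi(x',\bar z)-\phi(x,\bar z)$, and (2.5) gives $|\bar z-z|\le C\varepsilon$. Therefore
$$
u_\lambda(x')-u_\lambda(x)\le\phi(x',z)-\phi(x,z)+E_2(x'),
$$
with $E_2(x)=0$ and $\|E_2\|_{C^2}\le C\varepsilon$. Equality holds at $x'=x$, so (2.2) forces $\nabla E_2(x)=0$. This proves (2.7).

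Now choose random points $x,x'$, each with law $\mu_I$, such that $z=F_\lambda(x)$ and $z'=F(x')$ are optimally coupled for $W_2$. By (2.3),
$$
u(x)-u(x')\le\phi(x,z')-\phi(x',z')-c|x-x'|^2 .
$$
Add (2.7) and take expectations. The left sides have mean zero, so
$$
(c-C\varepsilon)\,\mathbb E|x-x'|^2\le C\,\mathbb E\bigl[|x-x'|\,|z-z'|\bigr].
$$
For small $\varepsilon_0$ we obtain $\mathbb E|x-x'|^2\le CW_2^2(\mu_\lambda,\mu_t)$. Since $|F_\lambda(x)-F(x)|\le|z-z'|+C|x-x'|$, the lemma follows. ∎

## 3 Wasserstein lower bound

An accurate reflector must have nearly Gaussian softmin weights. We first make this precise. We then show that it fails near the boundary, because there are no nodes on one side, and in the interior when $\lambda$ is small, because there are too few nodes.

### 3.1 Local structure of the weights

Fix an admissible reflector and a point $x_0$. Put $a=\rho_\lambda(x_0)$, $z_0=F(x_0)$ and
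$$
\zeta_i=\frac{a\nabla u(x_0)-\nabla\Phi_i(x_0)}{\sqrt\lambda},\qquad \Sigma=a\nabla_x^2D(x_0,z_0).
$$
The eigenvalues of $\Sigma$ lie in $[c,C]$. We write $|\xi|_\Sigma^2=\xi\cdot\Sigma\xi$.

**Lemma 3.1.** *Let $L,\Lambda\ge1$ and $r=L\sqrt\lambda$. Suppose that $B(x_0,2r)\subset\mathbb B$, that $\operatorname{osc}_{B(x_0,2r)}v\le\theta\lambda$, and that*
$$
\gamma:=\theta+L^2(\varepsilon+\Lambda r)
$$
*is below a small constant. Then there is an index set $I$ such that $|z_i-z_0|\le C(\varepsilon+\Lambda r)$ for $i\in I$ and*
$$
\Bigl|e^{-|\xi|_\Sigma^2/2}\sum_{i\in I}\omega_i(x_0)e^{\xi\cdot\zeta_i}-1\Bigr|\le C\gamma+e^{-(c\Lambda-C)L^2},\qquad|\xi|\le L. \tag{3.1}
$$

*Proof.* Write $x=x_0+\sqrt\lambda\,\xi$ with $|\xi|\le2L$, and let
$$
I_0=\{i:\Phi_i(x_0)\le a+2\varepsilon+C_1r\}.
$$
The functions $\log\Phi_i$ and $\rho_\lambda$ are uniformly Lipschitz. For a large constant $C_1$ and $i\notin I_0$, we therefore have $\Phi_i(x)\ge\rho_\lambda(x)+\varepsilon+r$. Thus
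$$
\sum_{i\notin I_0}\omega_i(x)\le e^{-r/\lambda}\le\lambda/r\le r. \tag{3.2}
$$

Consider the reference paraboloid $\Phi_0(x)=ae^{\phi(x,z_0)-\phi(x_0,z_0)}$. It satisfies $\nabla\Phi_0(x_0)=a\nabla u(x_0)$ and
$$
\Phi_0(x)=\rho_\lambda(x)\exp\bigl(D(x,z_0)-v(x)+v(x_0)\bigr).
$$
Consequently
$$
\Phi_0(x)-\rho_\lambda(x)=\tfrac\lambda2|\xi|_\Sigma^2+O(r^3+\theta\lambda).
$$

Let $i\in I_0$. Then $0\le\Phi_i(x_0)-a\le C(\varepsilon+r)$. Since $\nabla\Phi_i=\Phi_i\nabla_x\phi(\cdot,z_i)$, property (P1) gives
$$
|z_i-z_0|+\|\nabla^2(\Phi_i-\Phi_0)\|_\infty\le C\min\{1,\ \varepsilon+r+\sqrt\lambda|\zeta_i|\}.
$$
Expanding $\Phi_i-\Phi_0$ about $x_0$, we find
$$
\omega_i(x)=\omega_i(x_0)\exp\bigl(\xi\cdot\zeta_i-\tfrac12|\xi|_\Sigma^2+E_i(\xi)\bigr). \tag{3.3}
$$
Here $|E_i|\le CL^2$ for all $i\in I_0$, and $|E_i|\le C\gamma$ for $i$ in
$$
I:=\{i\in I_0:|\zeta_i|\le\Lambda L\}.
$$

If $i\in I_0\setminus I$, one of the $2n$ signed coordinate vectors $\nu$ satisfies $\nu\cdot\zeta_i\ge\Lambda L/\sqrt n$. For $|\xi|\le L$, (3.3) then gives
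$$
\omega_i(x)\le e^{CL^2-\Lambda L^2/\sqrt n}\,\omega_i(x+r\nu).
$$
The weights at each point $x+r\nu$ sum to one, so $\sum_{I_0\setminus I}\omega_i(x)\le e^{-(c\Lambda-C)L^2}$. Combining this with (3.2), (3.3) and $\sum_i\omega_i(x)=1$ proves (3.1). ∎

### 3.2 Boundary error

**Proposition 3.2.** *Every admissible reflector satisfies $W_2(\mu_\lambda,\mu_t)\ge c\lambda^{3/4}$.*

*Proof.* We first find a part of the boundary where the vectors $\zeta_i$ lie in a half-space.

Let $x_*$ be a critical point of $u|_{\partial\mathbb B}$. Then $\nabla u(x_*)$ is parallel to $x_*$, and (2.1) gives $z_*:=F(x_*)=\pm Rx_*$. Let $x'=F^{-1}(0)$, an interior point. The inequality $D(x_*,0)+D(x',z_*)\ge0$ reads $N(x_*,z_*)\ge N(x',z_*)$. Since $N(x',z_*)>(1-R)^2=N(x_*,Rx_*)$, we must have $z_*=-Rx_*$.

By (2.1) and symmetry, $\mathcal B_{x_*}$ has a diameter with endpoints
$$
\nabla u(x_*)=\frac{1-R}{1+R}\,x_*\qquad\text{and}\qquad\frac{1+R}{1-R}\,x_* .
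$$
For $x_0\in\mathbb B$ near $x_*$, let $p$ be the point of $\partial\mathcal B_{x_0}$ nearest to $\nabla u(x_0)$, and let $\nu$ be the inner unit normal there. By continuity, $\nu\cdot p>0$ for $x_0$ in a fixed neighbourhood $U_*$ of $x_*$. Also $|p-\nabla u(x_0)|\le C(1-|x_0|)$. Because $z_i\in\Omega$ and $\Phi_i(x_0)\ge a$,
$$
\nu\cdot\nabla\Phi_i(x_0)=\Phi_i(x_0)\,\nu\cdot\nabla_x\phi(x_0,z_i)\ge a\,\nu\cdot p .
$$
Hence
$$
\nu\cdot\zeta_i\le C(1-|x_0|)/\sqrt\lambda\qquad\text{for all }i. \tag{3.4}
$$

Suppose that the proposition fails for every choice of $\varepsilon_0$ and $c$. By Lemma 2.3, there is then a sequence of reflectors with $\lambda\le\varepsilon\to0$ and $\int|\nabla v|^2=o(\lambda^{3/2})$.

The set $U_*$ contains disjoint balls of radius $8\sqrt\lambda$, internally tangent to $\partial\mathbb B$, of total volume at least $c\sqrt\lambda$. On one of them, with centre $x_0$, the mean of $|\nabla v|^2$ is $o(\lambda)$. Lemma A.1(a) gives $\operatorname{osc}_{B(x_0,2\sqrt\lambda)}v=o(\lambda)$.

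Apply Lemma 3.1 with $L=1$ and $\Lambda=\lambda^{-1/4}$. The right side of (3.1) tends to zero. Along a subsequence, the measures $\sum_{i\in I}\omega_i(x_0)\delta_{\nu\cdot\zeta_i}$ therefore have moment generating functions converging on $[-1,1]$ to $t\mapsto e^{\sigma^2t^2/2}$, with $\sigma>0$. By the continuity theorem for moment generating functions [6], they converge weakly to a nondegenerate Gaussian. But (3.4) confines them to a fixed half-line, a contradiction. ∎

### 3.3 Interior error

**Proposition 3.3.** *There is $c_1>0$ such that, for large $K$, every admissible reflector of size $K$ with $\lambda\le c_1K^{-2/n}\log K$ satisfies $W_2(\mu_\lambda,\mu_t)\ge K^{-5/(4n)}$.*

*Proof.* **Step 1: very small $\lambda$.** Suppose that $\lambda\le K^{-2/n}(\log K)^{-2}$. Lemma A.1(b), applied to $u_\lambda$ and $\log\tilde\rho$, gives
$$
\|F_\lambda-F_{\tilde\rho}\|_{L^2}\le C\sqrt\varepsilon=o(K^{-1/n}).
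$$
The map $F_{\tilde\rho}$ takes at most $K$ values, and balls of radius $cK^{-1/n}$ about them carry at most half of $\mu_t$. Hence $W_2(\mu_\lambda,\mu_t)\ge cK^{-1/n}$. We may now assume
$$
K^{-2/n}(\log K)^{-2}\le\lambda\le K^{-2/n}\log K. \tag{3.5}
$$

**Step 2: a rank bound.** For an integer $m\ge1$, let $\xi_k=k/\sqrt m$ with $k\in\{0,\dots,m-1\}^n$. Put $L=2\sqrt{nm}$, so that $|\xi_k+\xi_l|\le L$. Consider the matrix
$$
H_{kl}=e^{|\xi_k+\xi_l|_\Sigma^2/2}=e^{|\xi_k|_\Sigma^2}\,e^{-|\xi_k-\xi_l|_\Sigma^2/2}\,e^{|\xi_l|_\Sigma^2}.
$$
If $\mathcal N$ is a centred Gaussian vector with covariance $\Sigma$, then for real $\alpha$,
$$
\sum_{k,l}\alpha_k\alpha_le^{-|\xi_k-\xi_l|_\Sigma^2/2}=\mathbb E\Bigl|\sum_k\alpha_ke^{\mathrm i\xi_k\cdot\mathcal N}\Bigr|^2\ge e^{-Cm}|\alpha|^2 .
$$
For the last inequality, restrict the expectation to the centred period cube of the trigonometric polynomial and use Parseval's identity. This cube has side of order $\sqrt m$, so the Gaussian density on it is at least $e^{-Cm}$.

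Thus $H$ has smallest eigenvalue at least $e^{-Cm}$ and entries at most $e^{Cm}$. For a suitable constant $C_2$, it remains invertible under relative perturbations of its entries of size at most $e^{-C_2m}$. On the other hand, the matrix with entries $\sum_{i\in I}\omega_i(x_0)e^{\xi_k\cdot\zeta_i}e^{\xi_l\cdot\zeta_i}$ has rank at most $|I|$. We conclude that
$$
|I|\ge m^n\quad\text{whenever the right side of (3.1) is at most }e^{-C_2m}. \tag{3.6}
$$
Fix a constant $\Lambda$ for which $e^{-(c\Lambda-C)L^2}\le\frac12e^{-C_2m}$ for all $m\ge1$.

**Step 3: choice of a ball.** Suppose that $W_2(\mu_\lambda,\mu_t)<K^{-5/(4n)}$. Let $m=\lfloor\beta\log K\rfloor$, with $\beta\in(0,1)$ chosen below, and let $r=L\sqrt\lambda$. For large $K$, (3.5) gives $\varepsilon\le r$.

Pack $\mathbb B$ with at least $cr^{-n}$ disjoint balls $B(x_0,8r)$. Since $F$ is bi-Lipschitz, each node lies within $C(\varepsilon+\Lambda r)$ of $F(x_0)$ for only boundedly many centres $x_0$. By Lemma 2.3 and Markov's inequality, one ball has both of these properties:

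- the mean of $|\nabla v|^2$ on it is at most $CK^{-5/(2n)}$;
- at most $CKr^n$ nodes lie within $C(\varepsilon+\Lambda r)$ of $F(x_0)$.

By (3.5), Lemma A.1(a) applies on this ball with $\eta=CK^{-1/(4n)}\log K$. In Lemma 3.1 we may therefore take $\theta=CL^2\eta^{1/(n+1)}$. For large $K$ this gives $C\gamma\le K^{-1/(5n(n+1))}$.

Fix $\beta$ with $C_2\beta<1/(5n(n+1))$. Then (3.6) applies for large $K$, and
$$
m^n\le|I|\le CK(m\lambda)^{n/2}.
$$
Thus $\lambda\ge cmK^{-2/n}\ge c'K^{-2/n}\log K$. Any $c_1<\min\{c',1\}$ has the required property. ∎

**Theorem 3.4 (Lower bound for the smooth GOAS measure).** *Under the standing assumption, for all large $K$, every admissible reflector of size $K$ satisfies*
$$
W_2(\mu_\lambda,\mu_t)\ge c\,K^{-3/(2n)}(\log K)^{3/4}.
$$

*Proof.* Use Proposition 3.3 if $\lambda\le c_1K^{-2/n}\log K$, and Proposition 3.2 otherwise. ∎

## 4 Attainment by the supporting hyperparaboloid construction

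We now show that the algorithm of [20] reaches this bound. The exact reflector is used only in the analysis.

### 4.1 Target-measure discretization

For small $h$, let $z_1,\dots,z_K$ be the points of $h\mathbb Z^n\cap\Omega$, so that $K\asymp h^{-n}$. Let $A_i$ be the Euclidean Voronoi cell of $z_i$ in $\Omega$. Then $A_i\subset B(z_i,Ch)$ and $|A_i|\asymp h^n$. The cell $A_i$ is a cube centred at $z_i$ unless $z_i$ is within $Ch$ of $\partial\Omega$. Take the density-based weights
$$
w_i=\frac{|A_i|\,\pi(z_i)}{\sum_j|A_j|\,\pi(z_j)}.
$$
Let $G_i=\mu_I\{\Phi_i=\tilde\rho\}$ be the true mass of the $i$th visibility cell. We take any normalized focal vector that satisfies
$$
\Bigl(\frac1K\sum_i(G_i-w_i)^2\Bigr)^{1/2}\le K^{-2}. \tag{4.1}
$$
This is the stopping criterion of [20] with tolerance $K^{-2}$. The exact solution of the discrete reflector problem [4] is one such vector.

Write $\|f\|_h^2=h^n\sum_if_i^2$. By Taylor's formula, $w_i-\mu_t(A_i)$ is $O(h^{n+2})$ for the cubes and $O(h^{n+1})$ for the remaining $O(h^{1-n})$ cells. Together with (4.1), this gives
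$$
G_i\ge ch^n,\qquad\bigl\|h^{-n}\bigl(G_i-\mu_t(A_i)\bigr)\bigr\|_h\le Ch^{3/2}. \tag{4.2}
$$

### 4.2 Error of the focal parameters

Put $\psi_i=\log d_i+u^*(z_i)$ and $\Delta(y,z)=D(F^{-1}(y),z)$. For $y=F(x)$,
$$
\Phi_i(x)=\exp\bigl(u(x)+\Delta(y,z_i)+\psi_i\bigr).
$$
By Proposition 2.1, $\Delta\asymp|z-y|^2$, $|\nabla\Delta|\le C|z-y|$, and
$$
\Delta(y,z)=\tfrac12|z-y|_{M(y)}^2+O(|z-y|^3) \tag{4.3}
$$
for a smooth field $M$ of positive definite matrices.

The next lemma says that the discrete gradient of $\psi$ is $O(h^{3/2})$ in mean square, although the error of the unsmoothed map is at least of order $h$.

**Lemma 4.1.** *There is $g\in[0,\infty)^K$ with $\|g\|_h\le Ch^{3/2}$ such that, for all $i,j$,*
$$
|\psi_i-\psi_j|\le|z_i-z_j|(g_i+g_j), \tag{4.4}
$$
$$
\psi_i\ge\psi_j-|z_i-z_j|\,g_j-C|z_i-z_j|^2. \tag{4.5}
$$

*Proof.* For $y\in\Omega$, let $\iota(y)$ minimize $\Delta(y,z_i)+\psi_i$ and let $\bar\iota(y)$ minimize $\Delta(y,z_i)$. Ties occur on a null set, and we break them by index. Then $\mu_t\{\iota=i\}=G_i$. Moreover, $|z_{\bar\iota(y)}-y|\le Ch$, and $\bar\iota=i$ on $\Omega\cap B(z_i,ch)$.

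Write $i\sim j$ if $|z_i-z_j|\le C_*h$, where $C_*$ is a large constant. Define
$$
\mathcal D^2=h^{n-2}\sum_{i\sim j}(\psi_i-\psi_j)^2,\qquad\Gamma=\psi_{\bar\iota}-\psi_\iota,\qquad\mathcal G=\int\Gamma\,d\mu_t .
$$
The two minimizing properties imply, for every $k$,
$$
\Gamma(y)\ge\Delta(y,z_\iota)-\Delta(y,z_{\bar\iota})\ge0, \tag{4.6}
$$
$$
\Gamma(y)\ge\psi_{\bar\iota}-\psi_k-\bigl[\Delta(y,z_k)-\Delta(y,z_{\bar\iota})\bigr]. \tag{4.7}
$$

**Step 1: interpolation.** Let $\chi_i$ be the partition of unity on $\Omega$ proportional to $(h/4-\operatorname{dist}(\cdot,A_i))_+$. The function $\hat\psi=\sum_i\psi_i\chi_i$ equals $\psi_i$ on $\Omega\cap B(z_i,h/4)$, and $\|\nabla\hat\psi\|_{L^2}\le C\mathcal D$.

The pointwise characterization of Sobolev functions on a ball [10] gives $\hat g\ge0$ with $\|\hat g\|_{L^2}\le C\mathcal D$ and
$$
|\hat\psi(y)-\hat\psi(y')|\le|y-y'|\bigl(\hat g(y)+\hat g(y')\bigr)
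$$
almost everywhere. Averaging over the small balls, we obtain (4.4) with a vector $g^0$ such that $\|g^0\|_h\le C\mathcal D$. In particular,
$$
\min_{t\in\mathbb R}\|\psi-t\|_h\le C\mathcal D. \tag{4.8}
$$

**Step 2: large differences.** Let $\ell_j=(\operatorname{dist}(z_j,\{\iota=j\})-C'h)_+$, with $C'$ large. By (4.6), $\Gamma\ge c\ell_j^2$ on $\{\iota=j\}$. Since $G_j\ge ch^n$,
$$
\|\ell\|_h^2\le C\mathcal G. \tag{4.9}
$$
At the point $y$ of the closure of $\{\iota=j\}$ nearest to $z_j$, we have $\psi_i-\psi_j\ge\Delta(y,z_j)-\Delta(y,z_i)$. Distinct nodes are at least $h$ apart, so
$$
\psi_i\ge\psi_j-C|z_i-z_j|\,\ell_j-C|z_i-z_j|^2. \tag{4.10}
$$
For $i\sim j$, it follows that
$$
|\psi_i-\psi_j|\le Ct_{ij}+Ch(\ell_i+\ell_j),\qquad t_{ij}:=\min\{|\psi_i-\psi_j|,h^2\}. \tag{4.11}
$$

**Step 3: small differences.** Fix $i\sim j$ with $t=t_{ij}>0$, and let $U=\Omega\cap B(z_i,2C_*h)$. On $U$, the function $\psi_{\bar\iota}$ takes boundedly many values, among them $\psi_i$ and $\psi_j$. Hence $U$ splits into sets $U_+$ and $U_-$, each of volume at least $ch^n$, such that the values on $U_+$ exceed those on $U_-$ by at least $ct$.

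For $0<s\le h$, the set $E=\{y\in U_+:\operatorname{dist}(y,U_-)<s\}$ has volume at least $csh^{n-1}$. This is clear if $|E|\ge|U_+|/2$. Otherwise it follows from the $L^1$ Poincaré inequality on the convex set $U$, applied to $\min\{1,\operatorname{dist}(\cdot,U_-)/s\}$.

For $y\in E$, choose $y'\in U_-$ with $|y-y'|<s$ and put $k=\bar\iota(y')$. The function $\Delta(\cdot,z_k)-\Delta(\cdot,z_{\bar\iota(y)})$ is nonpositive at $y'$ and $Ch$-Lipschitz on $U$. Thus (4.7) gives $\Gamma(y)\ge ct-Chs$. Taking $s$ to be a small multiple of $t/h$, we obtain
$$
\int_U\Gamma\,d\mu_t\ge ch^{n-2}t_{ij}^2 .
$$
The sets $U$ have bounded overlap. Summing and using (4.9) and (4.11), we find
$$
\mathcal D^2\le C\mathcal G. \tag{4.12}
$$

**Step 4: cancellation on the lattice.** Let $J_{ij}=\mu_t(A_i\cap\{\bar\iota=j\})$, which vanishes unless $i\sim j$. Then
$$
\mathcal G=\frac12\sum_{i,j}(J_{ij}-J_{ji})(\psi_j-\psi_i)+\sum_i\psi_i\bigl(\mu_t(A_i)-G_i\bigr). \tag{4.13}
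$$
The coefficients in the last sum add up to zero. By (4.2) and (4.8), that sum is $O(h^{3/2}\mathcal D)$.

Suppose that $i\sim j$ and that $z_i$ is farther than a large multiple of $h$ from $\partial\Omega$. Let $V_i,V_j$ be the Voronoi cells of $z_i,z_j$ in the lattice $h\mathbb Z^n$, for the fixed norm $|\cdot|_{M(z_i)}$. By (4.3), the set $\{\bar\iota=j\}$ differs from $V_j$ only within distance $O(h^2)$ of boundedly many bisecting hyperplanes. The difference therefore has volume $O(h^{n+1})$, and the same holds with $i$ in place of $j$.

The reflection $y\mapsto z_i+z_j-y$ exchanges $A_i\cap V_j$ and $A_j\cap V_i$. Since $\pi$ is Lipschitz, it follows that $J_{ij}-J_{ji}=O(h^{n+1})$. For the other $O(h^{1-n})$ neighbouring pairs, we use $J_{ij}=O(h^n)$. Hence
$$
\sum_{i,j}(J_{ij}-J_{ji})^2\le Ch^{n+1}.
$$
By the Cauchy–Schwarz inequality, (4.13) gives $\mathcal G\le Ch^{3/2}\mathcal D$. With (4.12), this yields $\mathcal D\le Ch^{3/2}$ and $\mathcal G\le Ch^3$. In view of (4.9) and (4.10), the vector $g=g^0+C\ell$ has all the required properties. ∎

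### 4.3 Error after softmin smoothing

**Theorem 4.2 (Error of the lattice construction).** *Under the standing assumption, there is a constant $A_0$ with the following property. For small $h$, take the nodes and weights of Section 4.1 and any normalized focal vector satisfying (4.1). If*
$$
A_0K^{-2/n}\log K\le\lambda\le(\log K)^{-4},
$$
*then*
$$
c\lambda^{3/4}\le W_2(\mu_\lambda,\mu_t)\le\|F_\lambda-F\|_{L^2(\mu_I)}\le C\lambda^{3/4}.
$$

*Proof.* Here $h^2\le\lambda$ and $\varepsilon\le\lambda^{3/4}$. The reflector is admissible, so only the last inequality is new.

Let $g_k^*$ be the largest average of $g$ over the nodes in a ball centred at $z_k$. A ball of radius $s\le4$ about a node contains $\asymp(1+s/h)^n$ nodes. The Hardy–Littlewood maximal inequality therefore gives $\|g^*\|_h\le Ch^{3/2}$.

Fix $x$ and let $y=F(x)\in A_k$. Write $m=g_k^*$, $s_i=|z_i-z_k|$ and $f_i=\psi_i-\psi_k$. By (2.5) and Taylor's formula,
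$$
|F_\lambda(x)-y|\le C\Bigl|\sum_i\omega_i(z_i-y)\Bigr|+C\sum_i\omega_i|z_i-y|^2+C\varepsilon. \tag{4.14}
$$

**Step 1: localization.** Let $0<\kappa<1$ and $i\ne k$. The nodes in $B(z_i,\kappa s_i)$ form a fraction at least $c\kappa^n$ of those in $B(z_k,2s_i)$. One of them, $z_j$, therefore has $g_j\le C\kappa^{-n}m$. Apply (4.4) to $j,k$ and (4.5) to $i,j$. This gives
$$
f_i\ge-C\kappa^{-n}ms_i-C\kappa^2s_i^2 .
$$
Fixing $\kappa$ small and using $\Delta(y,z_i)\ge cs_i^2-Ch^2$, we obtain
$$
\Delta(y,z_i)+f_i\ge c|z_i-y|^2-C(m^2+h^2). \tag{4.15}
$$
Put $a=e^{u(x)+\psi_k}$, so that $\Phi_i(x)=ae^{\Delta(y,z_i)+f_i}$. Every paraboloid touches $\tilde\rho$, because $G_i>0$. Thus $\Phi_i\asymp1$, $a\asymp1$, and the $f_i$ are uniformly bounded.

**Step 2: the case $m>\sqrt\lambda$.** We have $\rho_\lambda(x)\le\Phi_k(x)\le a+Ch^2$ and $\Phi_i(x)-a\ge a(\Delta(y,z_i)+f_i)$. From (2.4) and (4.15),
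$$
\sum_i\omega_i|z_i-y|^2\le C(\varepsilon+m^2)\le Cm^2\log K .
$$
Hence (4.14) gives
$$
|F_\lambda(x)-y|\le Cm\sqrt{\log K}+C\varepsilon. \tag{4.16}
$$

**Step 3: the case $m\le\sqrt\lambda$.** Put $S=(\sqrt\lambda/h)^n$ and
$$
q_i=e^{-(\Phi_i(x)-a)/\lambda},\qquad\bar q_i=\exp\Bigl(-\frac a{2\lambda}|z_i-y|^2_{M(y)}\Bigr).
$$
Then $\omega_i=q_i/\sum_jq_j$. At least half of the nodes in $B(z_k,\sqrt\lambda)$ have $g_i\le2m$. For these, $|f_i|\le3\lambda$ by (4.4), so $q_i\ge c$. Thus $\sum_iq_i\ge cS$.

By (4.15), both $q_i$ and $\bar q_i$ are at most $Ce^{-c|z_i-y|^2/\lambda}$. In particular, $\sum_i\omega_i|z_i-y|^2\le C\lambda$. From (4.3) and (4.4) we also get
$$
|q_i-\bar q_i|\le\frac C\lambda\,e^{-c|z_i-y|^2/\lambda}\bigl(|z_i-y|^3+s_i(g_i+m)\bigr).
$$
Sum over dyadic annuli about $z_k$, starting at radius $\sqrt\lambda$, and use the definition of $m$. This gives
$$
\sum_i|q_i-\bar q_i|\,|z_i-y|\le CS(\lambda+m).
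$$

It remains to estimate $\sum_i\bar q_i(z_i-y)$. Extend this sum to all of $h\mathbb Z^n$ and apply Poisson summation. The zero frequency vanishes because the summand is odd about $y$. The other frequencies contribute $O(S\sqrt\lambda\,e^{-c\lambda/h^2})$. The added lattice points lie outside $\Omega$ and contribute $O(S\sqrt\lambda\,e^{-c(R-|y|)^2/\lambda})$. Therefore
$$
|F_\lambda(x)-y|\le C\Bigl(\varepsilon+m+\sqrt\lambda\,e^{-c\lambda/h^2}+\sqrt\lambda\,e^{-c(R-|y|)^2/\lambda}\Bigr). \tag{4.17}
$$

**Step 4: integration.** Choose $A_0$ so that $e^{-c\lambda/h^2}\le K^{-1}\le\sqrt\lambda$. The last term of (4.17) has $L^2(\mu_t)$ norm $O(\lambda^{3/4})$. Thus (4.16) and (4.17) give
$$
\|F_\lambda-F\|_{L^2(\mu_I)}\le C\bigl(\varepsilon+h^{3/2}\sqrt{\log K}+\lambda^{3/4}\bigr)\le C\lambda^{3/4},
$$
since $\lambda\ge ch^2\log K$. ∎

**Corollary 4.3 (Sharp rate).** *Under the standing assumption, for all large $K$,*
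$$
\inf\bigl\{W_2(\mu_\lambda,\mu_t):\text{admissible reflectors of size }K\bigr\}\asymp K^{-3/(2n)}(\log K)^{3/4}.
$$
*Along any sequence of admissible reflectors attaining this order, $\lambda K^{2/n}/\log K$ is bounded above and away from zero.*

*Proof.* The lower bound is Theorem 3.4. For the upper bound, choose $h$ so that the number of nodes lies between $cK$ and $K$, and take the smallest $\lambda$ allowed in Theorem 4.2. The last assertion follows from Propositions 3.2 and 3.3. ∎

**Remark 4.4.** At the optimal $\lambda$, smoothing reduces the error below $\delta_K\ge cK^{-1/n}$ by a power of $K$. At $\lambda=K^{-1/n}$, Theorem 4.2 gives the larger error $K^{-3/(4n)}$. In particular, the smoothing term $Ce^{-\tau/\lambda}$ of [20], derived there under a gap condition, cannot hold with $C$ and $\tau>0$ independent of $K$.

## 5 Axes outside the target domain

The density-based and sample-based discretizations of [20] both place their nodes in the target domain. The following construction shows that this restriction is what limits the rate.

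**Theorem 5.1.** *Under the standing assumption, let $\delta>0$ and $s>0$. For all large $K$, there is a softmin reflector with at most $K$ nodes in $\{|z|\le R+\delta\}$ and $\lambda$ of order $K^{-1/n}$ such that*
$$
W_2(\mu_\lambda,\mu_t)\le\sup_{\mathbb B}|F_\lambda-F|\le C_{\delta,s}K^{-s}.
$$

*Proof.* Constants in this proof may depend on $\delta$ and $s$.

Let $\rho=e^u$. For small $\tau$, put $u_\tau=\log(\rho+\tau)$. Its sampling map $F^\tau$ is a smooth perturbation of $F$, hence an embedding of $\mathbb B$. Define
$$
u_\tau^*(F^\tau(x))=\phi(x,F^\tau(x))-u_\tau(x),
$$
and extend $u_\tau^*(z)$ smoothly in $(z,\tau)$. The function $D_\tau=\phi-u_\tau-u_\tau^*$ vanishes with its gradient on the graph of $F^\tau$. By Proposition 2.1 and continuity, after decreasing $\delta$ and then the range of $\tau$,
$$
D_\tau(x,z)\ge c|z-F^\tau(x)|^2\quad\text{for }x\in\mathbb B,\ |z|\le R+\delta,
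$$
and $|F^\tau|\le R+\delta/4$. Let $\chi$ be a smooth cutoff supported in $B(0,R+\delta)$ and equal to one on $B(0,R+\delta/2)$.

Fix an integer $J\ge2ns$. For smooth functions $f_j$, let $f=\sum_{j<J}\lambda^jf_j(z,\tau)$ and
$$
\mathcal I(x)=\lambda^{-n/2}\int\chi(z)\exp\Bigl(-\frac{\rho(x)+\tau}\lambda\bigl(e^{D_\tau(x,z)}-1\bigr)-fe^{\phi(x,z)}\Bigr)dz .
$$
The phase has a unique, nondegenerate minimum at $z=F^\tau(x)$. Laplace's method [11, §7.7] gives an expansion of $\mathcal I$ in integer powers of $\lambda$, uniform in $(x,\tau)$ and with smooth coefficients.

The leading coefficient is $\alpha(x,\tau)\exp(-f_0e^\phi)$, evaluated at $z=F^\tau(x)$, where $\alpha>0$. For $j\ge1$, the coefficient of $\lambda^j$ is $-f_je^\phi$ times the leading coefficient, plus terms determined by $f_0,\dots,f_{j-1}$. We can thus choose each $f_j$ in turn on $F^\tau(\mathbb B)$, and extend it smoothly in $(z,\tau)$, so that
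$$
\mathcal I=1+O(\lambda^J).
$$

Now take $\tau=\frac n2\lambda\log(1/\lambda)$, the nodes $z_i\in\lambda\mathbb Z^n\cap B(0,R+\delta)$, and
$$
d_i=e^{-u_\tau^*(z_i)}+\lambda f(z_i,\tau),
$$
which is positive for small $\lambda$. The $z$-derivatives of order $l$ of the integrand are $O(\lambda^{-l/2})$. By Poisson summation, its Riemann sum with mesh $\lambda$ differs from its integral by $O(\lambda^l)$ for every $l$. Removing $\chi$ changes the sum by $O(e^{-c/\lambda})$. Hence
$$
\sum_ie^{-\Phi_i/\lambda}=e^{-(\rho+\tau)/\lambda}\,\lambda^{-n/2}\bigl(1+O(\lambda^J)\bigr)=e^{-\rho/\lambda}\bigl(1+O(\lambda^J)\bigr).
$$
It follows that $\|\rho_\lambda-\rho\|_\infty\le C\lambda^{J+1}$. The identity in (2.6) gives $\|\nabla^2\rho_\lambda\|_\infty\le C/\lambda$. By interpolation, $\|\nabla(\rho_\lambda-\rho)\|_\infty\le C\lambda^{J/2}$, so (2.2) gives $\sup|F_\lambda-F|\le C\lambda^{J/2}$.

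Choose $\lambda$ of order $K^{-1/n}$ so that there are at most $K$ nodes. The final normalization changes $\lambda$ by a factor of order one and leaves $F_\lambda$ unchanged. ∎

**Remark 5.2.** These focal parameters are built from the exact reflector, and exterior paraboloids may have empty visibility cells. Theorem 5.1 describes what softmin reflectors can represent. It does not assert that mass matching finds them.

## 6 Conclusion

For a smooth positive source on the hemisphere and a smooth positive target on a centred ball, the best $W_2$ accuracy of softmin GOAS with nodes in the target domain and small $\lambda\log K$ is of order $K^{-3/(2n)}(\log K)^{3/4}$. The original construction attains it on a lattice. Within this class, no other choice of nodes, weights or smoothing parameter improves the order. Allowing axes outside the target domain removes the algebraic barrier.

The sharp rate is proved only for $W_2$ and only in this geometry. We do not treat targets that vanish at the boundary, or the regime $\lambda\log K>\varepsilon_0$. Condition (4.1) concerns the true cell masses, so the cost of estimating them by ray tracing is a separate question.

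## Appendix A: Auxiliary inequalities

**Lemma A.1.** *Let $C_0>0$. The constants below depend only on $n$ and $C_0$.*

*(a) Suppose that $\nabla^2v\le C_0\mathrm{Id}$ on $B(x_0,8r)$ and that the mean of $|\nabla v|^2$ there is at most $\eta^2r^2$, with $\eta\le1$. Then $\operatorname{osc}_{B(x_0,2r)}v\le C\eta^{1/(n+1)}r^2$.*

*(b) Suppose that $v_1,v_2$ are $C_0$-Lipschitz on $\mathbb B$ and that $v_j-C_0|x|^2$ is concave for $j=1,2$. Then $\int_{\mathbb B}|\nabla(v_1-v_2)|^2\le C\|v_1-v_2\|_\infty$.*

*Proof.* (a) Rescale to $x_0=0$, $r=1$, and subtract the mean of $v$. Poincaré's inequality gives $\|v\|_{L^1(B(0,8))}\le C\eta$. The convex function $C_0|x|^2-v$ is then bounded in $L^1(B(0,8))$, so it is $C$-Lipschitz on $B(0,3)$. The same holds for $v$. A $C$-Lipschitz function on $B(0,3)$ with $L^1$ norm at most $C\eta$ is bounded by $C\eta^{1/(n+1)}$ on $B(0,2)$.

(b) Let $w$ be the restriction of $v_1-v_2$ to a chord parallel to a coordinate axis. Its derivative has supremum and total variation at most $C$. Integration by parts gives $\int(w')^2\le C\|w\|_\infty$. Integrate over the chords and sum over the axes. ∎
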